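# On the optimality of the boosted DCA among all first-order methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much any first-order method can gain over the boosted difference-of-convex algorithm (DCA) on smooth nonconvex problems. We show that the minimax number of oracle calls needed to find an $\varepsilon$-stationary point of an $L$-smooth function with initial gap $\Delta$ is $(C^\star+o(1))L\Delta/\varepsilon^2$, where $0.674<C^\star<0.700$. The explicit upper and lower bounds that we know from the literature differ by a factor of more than $2000$. Boosted DCA with one fixed step length, followed by a single local search, is within $4\%$ of optimal. For ill-conditioned problems satisfying the Polyak–Łojasiewicz inequality, it is within $4\%$ of optimal without any search. Nevertheless, fixed boosting is not exactly optimal: storing one earlier gradient gives a strictly better constant. Our lower bound uses an explicit chain of convex penalties built from the involute of a circle.

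## 1 Introduction

Consider the problem
$$f^\star:=\inf_{x\in\mathbb R^n}f(x),\qquad f=f_1-f_2,$$
with $f_1,f_2$ convex. We write $f\in\mathcal F_{\mu,L}$ if both $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. Thus $\mathcal F_{-L,L}$ is the class of $L$-smooth functions. We call $x$ *$\varepsilon$-stationary* if $\|\nabla f(x)\|<\varepsilon$.

The boosted DCA [4] extrapolates beyond the solution of the usual DCA subproblem.

> **Algorithm 1 (Boosted DCA).** Given $x^1$ and $\alpha\ge0$, for $k=1,2,\dots$:
> 1. Compute $y^k\in\operatorname{argmin}_x f_1(x)-\langle\nabla f_2(x^k),x\rangle$.
> 2. Set $x^{k+1}=y^k+\alpha(y^k-x^k)$.

Unless stated otherwise, we decompose an $L$-smooth $f$ using $f_1=\frac L2\|\cdot\|^2$. Then $y^k=x^k-\frac1L\nabla f(x^k)$, and Algorithm 1 is gradient descent with step length $(1+\alpha)/L$.

Abbaszadehpeivasti, de Klerk and Taylor [1] proved that boosting improves the worst-case guarantee of DCA by a constant factor for certain decompositions. This raises the question of how much remains to be gained, whether by line searches, momentum or anything else. Since the order $L\Delta/\varepsilon^2$ cannot be improved [6, 17], an answer requires a lower bound with nearly the right leading constant.

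For convex problems, exact lower bounds are known [8, 10]. For nonconvex problems, the construction of Carmon et al. [6], with the estimates in [5], gives the constant $1/1824$. In the other direction, gradient descent with its best constant step has an $\varepsilon$-stationary iterate after about $1.299\,L\Delta/\varepsilon^2$ steps, and this is tight [2, 13]. Numerically optimized fixed-step methods do slightly better over short horizons [7].

### Contributions of this paper

A *method* is a deterministic procedure that queries $(f,\nabla f)$ at a given point $x^1$ and then at points $x^2,x^3,\dots$ chosen arbitrarily from the earlier answers. Consider the least number of queries with which some method is guaranteed to query an $\varepsilon$-stationary point, in every dimension and for every $L$-smooth $f$ with $f(x^1)-f^\star\le\Delta$. By scaling, this number depends only on $\lambda=L\Delta/\varepsilon^2$. We denote it by $\mathcal N(\lambda)$.

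Let $\tau_*=0.3516\ldots$ be the unique root in $(0,1)$ of
$$\frac{1-3\tau^2}{2\tau}=\frac\pi2-2\arctan\tau ,$$
and put
$$\sigma_*=\frac{1-\tau_*^2}{2\tau_*},\qquad \alpha_*=\frac1{\tau_*}-2=0.8439\ldots,\qquad D=\sigma_*^2-\tau_*^2=1.4293\ldots$$

**Theorem 1.** *There is a constant $C^\star$ such that $\mathcal N(\lambda)\ge C^\star\lambda$ for all $\lambda>0$, and $\mathcal N(\lambda)/\lambda\to C^\star$ as $\lambda\to\infty$. It satisfies*
$$0.674<C^\star<1/D=0.6996\ldots$$
*Boosted DCA with $\alpha=\alpha_*$, followed by one local search, needs at most $(1/D+o(1))\lambda$ queries.*

The upper bound is consistent with the tightness results in [2, 13], because the point found need not be an iterate of Algorithm 1.

Next, say that $f$ satisfies the *Polyak–Łojasiewicz (PŁ) inequality* with modulus $\eta$ if $\|\nabla f(x)\|^2\ge2\eta(f(x)-f^\star)$ for all $x$.

**Theorem 2.** *Consider the $L$-smooth functions satisfying the PŁ inequality with modulus $\kappa L$.*

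1. *Boosted DCA with $\alpha=\alpha_*$ satisfies*
$$f(x^{k+1})-f^\star\le\Big(1-\frac{2.858\,\kappa}{1+24\kappa}\Big)(f(x^k)-f^\star).$$
2. *There is $\kappa_0>0$ such that, for every $\kappa\le\kappa_0$, every $N$ and every method, some function in the class has*
$$f(x^{N+1})-f^\star\ge\tfrac12(1-2.97\kappa)^N(f(x^1)-f^\star).$$

For comparison, the contraction factor in [1], which refines [3], is $1-1.75\kappa+O(\kappa^2)$. Recent work treats several gradient steps jointly [11], and obtains tight rates for steps of at most $1/L$ and for steps close to $2/L$ [18]. The lower bound of Yue, Fang and Lin [16] determines the complexity up to a constant factor.

The remaining $4\%$ cannot be closed by proving that fixed boosting is optimal.

**Theorem 3.** *Let $\mathcal S$ be the class of $L$-smooth functions that have no $\varepsilon$-stationary point.*

1. *With $\alpha=\alpha_*$, every iteration of boosted DCA decreases every $f\in\mathcal S$ by at least $D\varepsilon^2/L$.*
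2. *For each $\alpha\in[0,1)$, there are $f\in\mathcal S$ on $\mathbb R^2$ and $x^1$ such that every iteration decreases $f$ by at most $D\varepsilon^2/L$.*
3. *There are $D'>D$ and a fixed-step method using the last two gradients such that, for all $f\in\mathcal S$ and $N\ge5$,*
$$f(x^1)-f\big(x^{N+1}-\tfrac1L\nabla f(x^{N+1})\big)\ge D'(N-4)\varepsilon^2/L .$$

### Outline of this paper

Section 2 collects tools and shows that $C^\star$ exists. Section 3 constructs the hard functions. Section 4 analyzes boosted DCA, and Section 5 completes the proofs of Theorems 1 and 3. Theorem 2 is proved in Section 6, and Section 7 lists open questions.

## 2 Smooth functions and their oracle complexity

If $f$ is $1$-smooth, then for all $x,\xi$,
$$f(x)+\tfrac12\|\nabla f(x)\|^2\le f(\xi)-\tfrac12\|\nabla f(\xi)\|^2+\tfrac14\|\xi-\nabla f(\xi)-x-\nabla f(x)\|^2. \tag{1}$$
This is a rearrangement of the interpolation inequality in [15].

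We also use a result of Drori and Shamir [9]. Given a $1$-smooth $f$ and finitely many points $x^k$, some $1$-smooth $\tilde f$ has the same values and gradients at these points and satisfies
$$\inf\tilde f=\min_k\big(f(x^k)-\tfrac12\|\nabla f(x^k)\|^2\big).$$

**Lemma 1.** *The limit $C^\star=\lim_{\lambda\to\infty}\mathcal N(\lambda)/\lambda$ exists and equals $\inf_{\lambda>0}\mathcal N(\lambda)/\lambda$.*

*Proof.* The function $\mathcal N$ is finite and nondecreasing, so by Fekete's lemma it suffices to prove subadditivity. Take $L=\varepsilon=1$, and let $f$ have gap at most $\lambda_1+\lambda_2$. Run an optimal method for the gap $\lambda_1$. If it fails on $f$, it also fails on the corresponding $\tilde f$, whose gap must therefore exceed $\lambda_1$. Hence some point $x^k-\nabla f(x^k)$ has value below $f(x^1)-\lambda_1$. From there, $\mathcal N(\lambda_2)$ queries suffice. ∎

Our examples come from the following construction.

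**Lemma 2.** *Let $\Phi$ be closed, proper and convex, and set*
$$F=\Phi-\tfrac12\|\cdot\|^2,\qquad f(x)=\min_p\,F(p)+\|p-x\|^2 .$$
*Then $f$ is $2$-smooth and $\inf f=\inf F$. The unique minimizer $p$ is characterized by $q:=2x-p\in\partial\Phi(p)$, and*
$$\nabla f(x)=2(x-p)=q-p,\qquad f(x)=F(p)+\tfrac14\|\nabla f(x)\|^2 .$$

*Proof.* We have $f(x)=\min_p\{\Phi(p)+\frac12\|p-2x\|^2\}-\|x\|^2$. The first term is the Moreau envelope of $\Phi$ at $2x$. This envelope belongs to $\mathcal F_{0,1}$, and its gradient at $2x$ is $2x-p$. All claims follow. ∎

## 3 A lower bound for all first-order methods

As in [6], we build a function for which each query reveals at most one new coordinate. Each coordinate pushes the next one through a convex penalty. We cap the force so that a query cannot propagate through two penalties, and we shape the penalties so that the gradient norm stays at least one.

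### The construction

Fix $\Lambda=0.525$, $\phi_0=\arccos\frac1{2\Lambda}$ and $\phi_1=\arctan2.5$. Define $\chi$ by joining four pieces.

- **(a)** $\chi=0$ on $[0,\Lambda]$.
- **(b)** For $\phi\in[\phi_0,\phi_1]$ and $s=\phi+\tan\phi_0-\phi_0$, the graph is the involute arc
$$(a,\chi(a))=(s\sin\phi+\cos\phi-\Lambda,\ \sin\phi-s\cos\phi).$$
It runs from $(\Lambda,0)$ to $(0.96112\ldots,\,0.48258\ldots)$. On it, $da/d\phi=s\cos\phi$ and $\chi'=\tan\phi$.
- **(c)** A segment of slope $2.5$ continues to the point $(A,\Lambda)$, where $A=0.97808\ldots$
- **(d)** $\chi(A+d)=\Lambda+2.5d+1.625d^2$, up to the fixed point $\chi(c)=c=1.21786\ldots$

Then $\chi:[0,c]\to[0,c]$ is convex and nondecreasing. We write $\chi'$ for its right derivative. Also let
$$\Theta(y)=\int_0^y\max\{1-u,\Lambda\}\,du ,$$
which is concave and increasing.

The composition $\Theta\circ\chi$ is convex, because its derivative $\max\{1-\chi,\Lambda\}\chi'$ is nondecreasing. Indeed, this derivative equals $\Lambda\chi'$ on (c) and (d), while on (b)
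$$\frac d{d\phi}\big[(1-\chi)\tan\phi\big]=\frac{1-\chi-s\cos\phi\sin^2\phi}{\cos^2\phi}\ge\frac{1-\sin\phi}{\cos^2\phi}\ge0 .$$

**Lemma 3.** *Let $a_1,\dots,a_i\in[0,c)$ satisfy $a_l\ge\Lambda$ and $a_{l+1}=\chi(a_l)$ for $l<i$. Put $v_1=1$ and $v_{l+1}=\chi'(a_l)v_l$. Then*
$$\Theta'(a_1)+\sum_la_lv_l\ge\Big(\sum_lv_l^2\Big)^{1/2}.$$

*Proof.* For $i=1$ this follows from the definition of $\Theta$. For $i\ge2$, write $S=\sum a_lv_l$ and $R=(\sum v_l^2)^{1/2}$. We must prove $R-S\le\Lambda$.

We use induction on the length. If $a$ is placed in front of a sequence starting at $y=\chi(a)$, and $m=\chi'(a)$, the new values are $\hat S=a+mS$ and $\hat R=\sqrt{1+m^2R^2}$. Thus
$$\hat R-\hat S\le m(R-S)+\frac1{2mR}-a. \tag{2}$$
For $a\ge A$ we write $a=A+d$, so that $0\le d<0.24$ and $m=2.5+3.25d$.

**Case 1: the last term is at least $\Lambda$.** All other terms are then at least $A$. We show that $R-S\le0.475$. For length two,
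$$m(1-y)\le(2.5+3.25d)(0.475-2.5d)\le1.1875,$$
so (2) gives the bound $1.1875+0.2-A<0.475$. At later steps $R\ge2.5$, and (2) gives $0.475m+0.08-a<0.29+0.55d<0.475$.

**Case 2: the last term is below $\Lambda$.** The second-to-last term $a$ lies in piece (b) or (c). With $\tan\phi=\chi'(a)$, we have
$$(a+\Lambda)\cos\phi+\chi(a)\sin\phi\ge1,$$
with equality on (b). This proves the claim for length two, where $R=1/\cos\phi$.

All remaining terms are at least $A$. For these, define
$$E(a)=\Lambda+a-\Lambda m=0.19058\ldots-0.70625\,d .$$
It suffices to prove at each step that
$$1/R\le2mE(a). \tag{3}$$
Indeed, (2) then gives $\hat R-\hat S\le\Lambda$. We also obtain $1/\hat R\le2E(a)$, which is used at the next step. Note that
$$2mE(a)\ge H(d):=0.9525-2.293d-4.591d^2 .$$
There are three possible positions of $y$.

*Suppose $y$ lies in (b).* Then $d<0.165$. Let $w$ denote the abscissa minus $\Lambda$ along the arc. On the arc, $\chi\ge w\tan\phi_0\ge0.3201w$. Also $s\cos\phi\le0.5716$, since $\phi\cos\phi\le0.5612$ and $s-\phi\le0.0104$. Hence
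$$-\frac{d\cos\phi}{dw}=1+\frac{\chi}{s\cos\phi}\ge1+0.56w .$$
Integrating up to $w=y-\Lambda=2.5d+1.625d^2$ gives
$$1/R\le\tfrac1{1.05}-w-0.28w^2\le0.9524-2.5d-3.375d^2\le H(d).$$

*Suppose $y$ lies in (c), with $y<A$.* Again $d<0.165$, and $1/R=\cos\phi_1<0.38<H(d)$.

*Suppose $y\ge A$.* Then $0.16<d<0.24$, and the previous step gives
$$1/R\le2E(y)\le1.0212-3.531d-2.295d^2 .$$
Subtracting the right-hand side from $H(d)$ leaves $-0.0687+1.238d-2.296d^2$. This is concave and positive at $0.16$ and $0.24$, which proves (3). ∎

Now fix $n$ and $\omega\in[\frac12,1]$, and equip $\mathbb R^n$ with the inner product $\sum_j\omega^jx_jy_j$. Norms and gradients of the hard function refer to this inner product. With $p_0:=c$, define
$$\Phi(p)=\sum_{j=1}^n\omega^j\max\big\{0,\ \Theta(\chi(p_{j-1}))-\Theta(p_j)\big\}\quad\text{for }p\in[0,c]^n, \tag{4}$$
and $\Phi=+\infty$ elsewhere. This function is convex. Let $F$ and $f$ be given by Lemma 2. The minimum of $F$ is at $(c,\dots,c)$, so
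$$f^\star=-\frac{c^2}2\sum_j\omega^j,\qquad f(0)\le F(0)\le c. \tag{5}$$
Below, $p$ always denotes the minimizer associated with $x$ in Lemma 2.

### One coordinate per query

**Lemma 4.** *Let $0\le k<n$. If $x_j=0$ for $j>k$, then $p_{k+1}\le\Lambda$, and $p_j=(\nabla f(x))_j=0$ for $j>k+1$.*

*Proof.* The point $p$ uniquely minimizes $\Phi(p)+\frac12\|p-2x\|^2$. Replace $p_{k+1}$ by $\min\{p_{k+1},\Lambda\}$ and all later coordinates by zero. All terms with index above $k+1$ then vanish. If $p_{k+1}>\Lambda$, penalty $k+1$ grows by at most $\omega^{k+1}\Lambda(p_{k+1}-\Lambda)$, while the corresponding quadratic term falls by the larger amount $\frac12\omega^{k+1}(p_{k+1}^2-\Lambda^2)$. By uniqueness, the replacement changes nothing. ∎

We transfer this to arbitrary methods by the standard resisting oracle; see [6]. Rescale the coordinates to be orthonormal. Run the method from $x^1=0$ on
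$$x\mapsto f(\langle u_1,x\rangle,\dots,\langle u_n,x\rangle),\qquad x\in\mathbb R^{2n},$$
where, after query $k$, the unit vector $u_k$ is chosen orthogonal to $x^1,\dots,x^k,u_1,\dots,u_{k-1}$. By Lemma 4, answer $k$ involves only $u_1,\dots,u_k$, so this choice is consistent. Smoothness, the gap, gradient norms and any PŁ inequality are preserved. We may therefore assume that
$$x^k_j=0\quad\text{whenever }k\le j\le n. \tag{6}$$

### The gradient stays large

Call the pair $(j-1,j)$ *link $j$*. It is

- *stretched* if $p_j<\chi(p_{j-1})$;
- *taut* if $p_j=\chi(p_{j-1})$ and $p_{j-1}\ge\Lambda$;
- *slack* otherwise.

A *block* is an interval $\{j,\dots,i\}$ such that link $j$ is stretched, links $j+1,\dots,i$ are taut, and either $i=n$ or link $i+1$ is slack.

Given a block, let $v$ be the vector of Lemma 3 for $p_j,\dots,p_i$, extended by zeros. It is a feasible direction at $p$. The penalties of the taut links in the block, and of the following slack link, have directional derivative zero. So $\Phi'(p;v)=-\omega^j\Theta'(p_j)$. Since $\nabla f(x)+p\in\partial\Phi(p)$, Lemma 3 yields
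$$-\langle\nabla f(x),v\rangle\ge\omega^j\Theta'(p_j)+\sum_{l=j}^i\omega^lp_lv_l\ge\omega^i\Big(\sum_lv_l^2\Big)^{1/2}. \tag{7}$$

*Proof of the lower bound in Theorem 1.* Take $\omega=1$. By (6) and Lemma 4, each of the first $n$ queries has $p_n\le\Lambda<c$. The first coordinate below $c$ gives a stretched link, and the last stretched link starts a block. By (7), $\|\nabla f(x^k)\|\ge1$ for all $k\le n$. With $L=2$ and (5), this shows
$$\mathcal N(nc^2+2c)>n .$$
Hence $C^\star\ge c^{-2}>1.218^{-2}>0.674$. ∎

Lemma 4 gives (6) directly for methods whose iterates lie in the span of earlier gradients. For boosted DCA, the lower bound therefore holds even if line searches are free.

## 4 Sublinear convergence of boosted DCA

In this section $L=\varepsilon=1$, $h_*=1+\alpha_*$ and $\hat x=x-h_*\nabla f(x)$. Since $h_*-h_*^2/2>1/7$, smoothness gives
$$f(x)-f(\hat x)\ge\tfrac17\|\nabla f(x)\|^2. \tag{8}$$

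The analyses in [1, 14] gain from using a point that the method never visits. We use a curve of such points, obtained from the inf- and sup-convolutions of $f$ that appear in Lasry–Lions regularization [12].

For $\tau\in\{\tau_*,\frac12\}$, put
$$\gamma=\sqrt{1+\tau^2},\qquad\vartheta=\arcsin(\tau_*/\gamma),\qquad\sigma=\tau+\operatorname{arccot}\tau-\vartheta .$$
For $s\in[\tau,\sigma]$, put
$$\psi=\tau+\operatorname{arccot}\tau-s,\quad k=s\tan\psi,\quad t=1-2k,\quad z=x+\Big(1-\frac{2s}{\gamma\cos\psi}\Big)\nabla f(x).$$
The function $s+\operatorname{arccot}s$ is increasing, so $0<k<1$ and $|t|<1$ on $(\tau,\sigma]$. By the contraction principle, there is a unique $g=g(s)$ with
$$g=\nabla f(z-tg). \tag{9}$$
Finally, let
$$r=\cot\vartheta-\sigma,\qquad K_\tau=r(\sigma-\tau),\qquad\beta_\tau=\frac{r(\tau+\tan\vartheta)}{\gamma^2}-\frac{t(\sigma)}{2\tau_*^2}-\frac12 .$$
For $\tau=\tau_*$ we have $\tan\vartheta=\tau_*$. The resulting values are as follows.

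| $\tau$ | $\sigma$ | $t(\sigma)$ | $r$ | $K_\tau$ | $\beta_\tau$ |
|---|---|---|---|---|---|
| $\tau_*$ | $\sigma_*$ | $\tau_*^2$ | $\sigma_*+\tau_*$ | $D$ | $0$ |
| $1/2$ | $1.2872\ldots$ | $0.1470\ldots$ | $1.731\ldots$ | $1.3627\ldots$ | $0.0565\ldots$ |

**Lemma 5.** *For every $1$-smooth $f$, every $x$ and both values of $\tau$,*
$$f(x)-f(\hat x)\ge\frac{K_\tau}{\sigma-\tau}\int_\tau^\sigma\|g(s)\|^2ds+\beta_\tau\|\nabla f(x)\|^2 .$$

*Proof.* Translate so that $x+\nabla f(x)=0$. Set $\xi=z-tg$, $X=\|\nabla f(x)\|^2/\gamma^2$ and
$$M=f(\xi)+\tfrac t2\|g\|^2,\qquad U=f(x)+\tfrac12\|\nabla f(x)\|^2-M,\qquad W=U/s-X\tan\psi .$$

**Part 1 of the proof: a differential inequality.** Inequality (1) becomes
$$U\le\tfrac14\|z\|^2-(1-k)\langle z,g\rangle-k(1-k)\|g\|^2. \tag{10}$$
By (9), $g$ is locally Lipschitz on $(\tau,\sigma]$. Almost everywhere, the terms containing $g'$ cancel in $M'$, and $U'=-\langle g,z'\rangle-k'\|g\|^2$. Direct differentiation gives $sz'=(1-k)z$ and $sk'=k(1-k)-s^2$. With (10), we obtain
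$$sU'\ge U-\tfrac14\|z\|^2+s^2\|g\|^2 .$$
Since $\frac14\|z\|^2=s^2X/\cos^2\psi$, this says that $W'\ge\|g\|^2$.

**Part 2 of the proof: the left endpoint.** Let $y=x-\nabla f(x)$, which equals $z(\tau)$. For $-1<t<0$, smoothness followed by maximization over $g$ gives
$$M-f(x)+\tfrac12\|\nabla f(x)\|^2\le\tfrac12\|z-y-tg\|^2+\tfrac t2\|g\|^2\le\frac{\|z-y\|^2}{2(1+t)} .$$
As $s\downarrow\tau$, we have $\|z-y\|=O(s-\tau)$ and $1+t\sim2\tau(s-\tau)$. Thus $\liminf U\ge\gamma^2X$, and so $\liminf W\ge\tau X$.

**Part 3 of the proof: the right endpoint.** At $s=\sigma$ we have $t>0$, $z=2k\hat x$ and $\hat x-\xi=t(\hat x+g)$. Smoothness at $\xi$, followed by (10), gives
$$f(\hat x)\le M+t(1-k)\big(\|g\|^2+2\langle g,\hat x\rangle\big)+\tfrac{t^2}2\|\hat x\|^2\le M-\tfrac tkU+\tfrac t2\|\hat x\|^2 .$$
Here $\sigma(1+t/k)=r$ and $\|\hat x\|=\|\nabla f(x)\|/\tau_*$. Rearranging,
$$f(x)-f(\hat x)\ge r\big(W(\sigma)-\tau X\big)+\beta_\tau\|\nabla f(x)\|^2. \tag{11}$$
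Parts 1 and 2 now give the result. ∎

Taking $\tau=\tau_*$ proves part 1 of Theorem 3. We next show that an insufficient decrease allows us to locate a stationary point.

**Lemma 6.** *For each $\theta\in(0,1)$ there is a number $Q(\theta)$, independent of $f$ and of the dimension, with the following property. If*
$$f(x)-f(\hat x)<\theta K_\tau+\beta_\tau\|\nabla f(x)\|^2$$
*for one of the two values of $\tau$, then $Q(\theta)$ further queries suffice to query a $1$-stationary point.*

*Proof.* By (8), the hypothesis forces $\|\nabla f(x)\|<5$. By Lemma 5, the mean of $\|g\|^2$ is below $\theta$. Hence some $s_0$ in $I=[\sigma-\sqrt\theta(\sigma-\tau),\sigma]$ has $\|g(s_0)\|<\theta^{1/4}$.

On $I$ we have $|t|\le\bar t<1$, with $\bar t$ depending only on $\theta$. By (9),
$$\|g(s)-g(s_0)\|\le\frac{\|z(s)-z(s_0)\|+|t(s)-t(s_0)|}{1-\bar t}.$$
So a finite grid in $I$, depending only on $\theta$, contains a point with $\|g(s)\|\le(1+\theta^{1/4})/2$.

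At each grid point, iterate $g\leftarrow\nabla f(z-tg)$ from $g=0$. Each new iterate is a queried gradient. At the grid point just identified, the error after $j$ queries is at most $\bar t^{\,j}$. A number of queries depending only on $\theta$ therefore produces a gradient of norm below one. ∎

Now run boosted DCA with $\alpha=\alpha_*$ until an iteration decreases $f$ by less than $\theta D$, and then apply Lemma 6. This takes at most $\lambda/(\theta D)+2+Q(\theta)$ queries. Letting $\theta\uparrow1$ slowly as $\lambda\to\infty$ proves the last sentence of Theorem 1.

## 5 Fixed boosting is not optimal

### A method with memory

Keep $L=\varepsilon=1$, and write $g^k=\nabla f(x^k)$ and $g^0=0$. Put
$$b_0=\tfrac12(h_*^2+h_*-1)=2.122\ldots,\qquad b_1=\tfrac12h_*(h_*+2),\qquad b_2=\tfrac12(1+h_*).$$

> **Algorithm 2 (Boosted DCA with memory).** Given $x^1$ and $\nu>0$, for $k=1,2,\dots$:
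> 1. Set $e^k=\nu(b_1g^k+b_2g^{k-1})$ and $x^{k+1}=x^k-h_*g^k-e^k$.
> 2. Record $\delta_k=f(x^k)-f(x^{k+1})-\langle g^{k+1},e^k\rangle+\frac12\|e^k\|^2$.

The lower curvature bound at $x^{k+1}$ shows that $\delta_k\ge f(x^k)-f(\hat x^k)$. For $\theta\in(0,1]$, consider the test
$$\delta_k\ge\theta K_\tau+\beta_\tau\|g^k\|^2\quad\text{for both values of }\tau. \tag{12}$$

**Lemma 7.** *There is an absolute constant $\nu>0$ such that, if $N\ge5$ and (12) holds for all $k\le N$, then*
$$f(x^1)-f(x^{N+1})+\tfrac12\|g^{N+1}\|^2\ge\theta(N-4)D',\qquad D':=\frac{D-2.64\nu}{1-2\nu}>D .$$

*Proof.* Let $G=f(x^1)-f(x^{N+1})$ and $P_j=\sum_{k=1}^{N+1-j}\langle g^k,g^{k+j}\rangle$. Let $B$ be the sum of $\|g^k\|^2$ over $k\in\{1,2,N-1,N,N+1\}$. All implied constants below are absolute for $\nu\le1$.

By (1), for $2\le k\le N$,
$$f(x^{k-1})-f(x^{k+1})\le\tfrac14\big\|(1+h_*)g^{k-1}+h_*g^k+g^{k+1}+e^{k-1}+e^k\big\|^2-\tfrac12\|g^{k-1}\|^2-\tfrac12\|g^{k+1}\|^2 .$$
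The first and last steps change $f$ by $O(B)$, so summation gives
$$2G\le(b_0+O(\nu))P_0+b_1P_1+b_2P_2+O(B).$$
By definition, $\sum_k\delta_k=G-\nu(b_1P_1+b_2P_2)+O(\nu^2)P_0$. Eliminating $P_1$ and $P_2$,
$$\sum_{k=1}^N\delta_k\le(1-2\nu)G+\nu(b_0+O(\nu))P_0+O(\nu)B. \tag{13}$$

The table shows that $D-K_{1/2}<1.2\beta_{1/2}$. For small $\nu$, a convex combination of the two inequalities in (12) therefore gives
$$\delta_k\ge\theta(D-2.64\nu)+2.2\nu\|g^k\|^2 .$$
Use this for $3\le k\le N-2$. For the other four indices, use $\delta_k\ge\frac17\|g^k\|^2$ from (8). Since $b_0<2.2$, for small $\nu$ these bounds absorb all gradient terms in (13) except $O(\nu)\|g^{N+1}\|^2$. That term is at most $\frac12(1-2\nu)\|g^{N+1}\|^2$, which proves the inequality. Finally, $D'>D$ because $2D>2.64$. ∎

On $\mathcal S$, Lemma 5 gives (12) with $\theta=1$, so part 3 of Theorem 3 follows.

If instead $f(x^1)-f^\star\le\lambda$, the left-hand side in Lemma 7 is at most $\lambda$. For $\theta<1$, the test must then fail within $\lambda/(\theta D')+5$ iterations, and Lemma 6 applies at that iterate. Hence $C^\star\le1/D'<1/D$. This completes the proof of Theorem 1.

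### Worst-case functions for fixed boosting

*Proof of part 2 of Theorem 3.* For $\alpha=0$, a linear function suffices. For the other values we take $L=2$, $\varepsilon=1$ and $h=1+\alpha\in(1,2)$.

**Part 1 of the proof: a function in $\mathcal S$.** Let $u(s)=(\sin s,-\cos s)$ and $v(s)=(\cos s,\sin s)$. In this proof, $0\le\tau<\sigma<\tau+\frac\pi2$ and $\ell\ge0$ are free parameters.

Follow the arc $su(s)+v(s)$, $\tau\le s\le\sigma$, whose unit tangent is $v(s)$, and then a tangent segment of length $\ell$. The endpoints and total length are
$$p^1=\tau u(\tau)+v(\tau),\qquad p^2=\sigma u(\sigma)+(1+\ell)v(\sigma),\qquad T=\tfrac12(\sigma^2-\tau^2)+\ell .$$
Let $J$ be the isometry that maps $p^1$ to $p^2$ and whose linear part is the reflection $v(s)\mapsto v(\sigma+\tau-s)$. The images of this piece under $J^j$, $j\in\mathbb Z$, form a $C^1$ curve. Parametrize it by arc length as $\Gamma$, with $\Gamma(0)=p^1$. Every tangent is some $v(s)$ with $s\in[\tau,\sigma]$. In particular, any two tangents have positive inner product, and $\|\Gamma(t)\|$ grows linearly in $|t|$.

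Apply Lemma 2 to the conjugate $\Phi$ of
$$\Psi(q)=\max_t\ \langle q,\Gamma(t)\rangle-\tfrac12\|\Gamma(t)\|^2+t .$$
Then $F$ is the largest closed function of minimum curvature $-1$ with $F(\Gamma(t))\le-t$ for all $t$. Hence $F\circ J=F-T$ and $f\circ J=f-T$.

For any $x$, the point $p\in\partial\Psi(q)$ is a convex combination of points $\Gamma(t)$ at maximizing values of $t$. The smallest maximizer $t_0$ satisfies $\langle\Gamma(t_0)-q,\Gamma'(t_0)\rangle=1$. Since the tangents have positive inner products, $\langle p-q,\Gamma'(t_0)\rangle\ge1$. Thus $f\in\mathcal S$.

**Part 2 of the proof: the iterates.** If $\Gamma'(t)=v(s)$, the derivative of $\frac12\|\Gamma(t)\|^2-t$ is $\langle\Gamma(t)-su(s)-v(s),v(s)\rangle$. This is nonpositive before the original arc, zero on it, and nonnegative after it. So $p^1\in\partial\Psi(0)$, and $x^1=p^1/2$ has gradient $-p^1$. Hence $x^2=(1+h)x^1$, while
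$$2Jx^1=(2\sigma+\tau)u(\sigma)+(1+2\ell)v(\sigma).$$
Comparing angles and lengths, $x^2=Jx^1$ holds if
$$\sigma-\tau=\arctan\frac{2\sigma+\tau}{1+2\ell}-\arctan\tau,\qquad(1+h)^2=\frac{(2\sigma+\tau)^2+(1+2\ell)^2}{1+\tau^2}. \tag{14}$$
By symmetry, every iteration then decreases $f$ by $T$. It remains to solve (14) with $2T\le D$.

**Part 3 of the proof: the parameters.** First take $\ell=0$ and $\tau\ge0$, and write $\rho=2\sigma+\tau$. By strict concavity of $\arctan$, the first equation in (14) has a unique solution $\sigma(\tau)>\tau$, and it has $\rho>1$. Implicit differentiation gives
$$\sigma'=\frac{\tau^2\rho^2+2\tau^2+1}{(1+\tau^2)(\rho^2-1)},\qquad\frac{d(2T)}{d\tau}=\frac{(1-\tau\rho)\big(\rho+\tau-\tau\rho(\rho-3\tau)\big)}{(1+\tau^2)(\rho^2-1)} .$$
The second factor in the last numerator is positive, because
$$\frac{\rho-3\tau}2=\sigma-\tau=\arctan\frac{\rho-\tau}{1+\tau\rho}<\frac{\rho-\tau}{1+\tau\rho}.$$
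As $\tau\rho$ is increasing, $2T$ is largest when $\tau\rho=1$. There $\tau=\tau_*$ and $2T=D$. Along this family, $h\to2$ as $\tau\to\infty$.

Next take $\tau=0$, $0<\sigma\le\sigma(0)$ and $1+2\ell=2\sigma\cot\sigma$. This family joins the first one at $\sigma(0)$, and $h=2\sigma/\sin\sigma-1\to1$ as $\sigma\to0$. Here $2T=\sigma^2+2\sigma\cot\sigma-1$ has derivative $2\cot\sigma\,(1-\sigma\cot\sigma)>0$, so again $2T\le D$.

By continuity, the two families cover every $h\in(1,2)$. ∎

## 6 Linear convergence under the PŁ inequality

*Proof of Theorem 2.*

**Part 1 of the proof: the upper bound.** Take $L=1$ and $\delta=f(x)-f(\hat x)$, and use the notation of Lemma 5 with $\tau=\tau_*$. The function $W$ is nonnegative and nondecreasing. By (11), together with $\sigma<r$ and $\sigma\tau<\frac12$,
$$U(s)=sW(s)+kX\le\sigma W(\sigma)+X\le\delta+\tfrac32\|\nabla f(x)\|^2 .$$
With (8), this gives $M(s)\ge f(x)-8\delta$. Since $f(\xi)\ge M-\frac12\|g\|^2$, the PŁ inequality at $\xi$ yields
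$$(1+\kappa)\|g(s)\|^2\ge2\kappa\big(f(x)-f^\star-8\delta\big).$$
Lemma 5 now gives $(1+\kappa+16D\kappa)\delta\ge2D\kappa(f(x)-f^\star)$, which implies the claim.

**Part 2 of the proof: the PŁ modulus of the hard function.** Use (4) with $\frac12\le\omega<1$. Implied constants are independent of $n$, $\omega$ and $x$.

The slack links divide $\{0,\dots,n\}$ into *runs*. Call a run *active* if it contains a stretched link. Consider an active run ending at $i$. For $l\le i-2$ in the run, $\chi(p_l)\ge p_{l+1}\ge\Lambda$. Thus $p_l\ge A$, and $c-p_{l+1}\ge2.5(c-p_l)$. It follows that
$$c-p_l\le c\,(0.4)^{i-1-l}\quad\text{throughout the run}. \tag{15}$$

The last stretched link of the run starts a block ending at $i$. Since $\chi'\ge2.5$ on $[A,c)$, its vector satisfies $v_l^2\le(0.16)^{i-1-l}\sum_jv_j^2$. Therefore
$$\|v\|^2=\sum_l\omega^lv_l^2\le\big(1+O(1-\omega)\big)\,\omega^i\sum_lv_l^2 .$$
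By (7), the run contributes at least $\omega^i/(1+O(1-\omega))$ to $\|\nabla f(x)\|^2$. Summing over the endpoints $i$ of the active runs,
$$\sum_i\omega^i\le\big(1+O(1-\omega)\big)\|\nabla f(x)\|^2. \tag{16}$$

Now $F(p)-f^\star$ is the sum over $l$ of penalty $l$ and $\frac12\omega^l(c^2-p_l^2)$. Term $l$ is at most $(1+c)\omega^l(c-p_l)$, so by (15) an active run contributes $O(\omega^i)$. Outside active runs, all penalties vanish. Before the first active run, every coordinate equals $c$, and if there is no active run then $F(p)=f^\star$. If the first active run ends at $i_1$, the inactive runs contribute at most $\frac{c^2}{2}\omega^{i_1}/(1-\omega)$ in total. By (16) and Lemma 2,
$$f(x)-f^\star\le\Big(\frac{c^2}{2(1-\omega)}+O(1)\Big)\|\nabla f(x)\|^2 .$$

**Part 3 of the proof: the lower bound.** Take $\omega=1-2.97\kappa$. Since $2c^2<2.968$, the last coefficient is at most $1/(4\kappa)$ for all small $\kappa$. This is the PŁ inequality with modulus $\kappa L$, where $L=2$.

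By (5), (6) and Lemma 4, for $n\ge N+2$ every method can be made to satisfy
$$\frac{f(x^{N+1})-f^\star}{f(x^1)-f^\star}\ge\frac{\frac{c^2}2\sum_{j=N+2}^n\omega^j}{c+\frac{c^2}2\sum_{j=1}^n\omega^j}.$$
As $n\to\infty$, the right-hand side tends to $\omega^{N+1}/(1+O(\kappa))$. For small $\kappa$, this exceeds $\frac12\omega^N$. ∎

## 7 Conclusion and discussion

In the high-accuracy limit, no deterministic first-order method improves on suitably boosted DCA with a final search by as much as $4\%$ on the class of smooth functions. Memory does give a strict improvement.

The same constant governs the class $f_1,f_2\in\mathcal F_{\mu,L}$ studied in [1], when a query returns the values and gradients of both terms. Every such difference is $(L-\mu)$-smooth. Conversely, every $(L-\mu)$-smooth $f$ arises from $f_{1,2}=\frac{L+\mu}4\|\cdot\|^2\pm\frac12f$, and queries to these terms reveal no more than queries to $f$. The complexity is therefore $(C^\star+o(1))(L-\mu)\Delta/\varepsilon^2$.

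Several questions remain open.

1. We have not found the exact value of $C^\star$. The gain in Lemma 7 is small, and we do not expect either of our bounds to be sharp.
2. Is the optimal contraction factor under the PŁ inequality exactly $1-2\kappa/C^\star+o(\kappa)$? Theorems 1 and 2 confirm the coefficient of $\kappa$ to within $4\%$.
3. What is the optimal constant when $f_1$ is not quadratic and a whole DCA subproblem counts as one query?
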